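# THE EXACT NUMBER OF STEPS OF INTERLEAVED QN-CG METHODS ON QUADRATIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the method that alternates cycles of conjugate gradient steps with updates from Broyden's class (parameter $\phi\ge0$). It is applied to a strictly convex quadratic in $n$ variables, with exact line searches and with all updates retained. With BFGS updates it is known to terminate within $n$ steps. We show that if no update is BFGS, the worst case over the cycle lengths is exactly $n(n-1)/2+1$ steps. This number is attained on every problem for which conjugate gradients need $n$ steps.

For any prescribed cycle lengths and parameters we find the number of steps for every Hessian and almost every starting point. We also construct quadratics on which almost all the progress is made in the last step.

For DFP and the longest run we give such an example with condition number $O(n^3)$, and this order is optimal. For the same cycle lengths and a fixed $0<\phi<1$, the condition number must be exponential in $n$.

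## CHAPTER I. INTRODUCTION

Conjugate gradient (CG) steps need little storage, while quasi-Newton (QN) updates retain curvature information. Buckley [1] and Nocedal [2] studied methods that interleave the two. We are interested in how much the choice of update formula matters in such a method.

Consider the minimization of

$$f(x)=\tfrac12x^TCx+b^Tx,\qquad x\in\mathbb R^n, \tag{1.1}$$

where $C$ is symmetric and positive definite. We write $g$ for the gradient, $x^*$ for the minimizer, and $E(x)=f(x)-f(x^*)$. For a step $s$ with $y=Cs$, Broyden's class is

$$\bar H=H-\frac{Hyy^TH}{y^THy}+\frac{ss^T}{s^Ty}+\phi\,(y^THy)\,ww^T,\qquad w=\frac{Hy}{y^THy}-\frac{s}{s^Ty}. \tag{1.2}$$

As in [2] we take $\phi\ge0$, which preserves positive definiteness. DFP is $\phi=0$ and BFGS is $\phi=1$.

A *cycle with metric $H$* is a run of the CG method [3] with exact line searches. Its first direction is $-Hg$, and the later ones are

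$$d_{\rm new}=-Hg+\frac{g^THy}{d^Ty}\,d. \tag{1.3}$$

**The Interleaved Method.** Given $x_0$ and a symmetric positive definite $H_1$, do the following for $j=1,2,\dots$, stopping as soon as $g=0$.

(a) Perform a cycle of $m_j\ge1$ steps with metric $H_j$.

(b) Obtain $H_{j+1}$ from (1.2), using the last step of the cycle and the parameter $\phi_j$.

The point reached after $k$ steps in all is $x_k$. Arithmetic is exact throughout.

Three facts about this method appear in [2]. It needs at most $n$ cycles (Theorem 5.7, extending a theorem of Buckley). With BFGS it needs at most $n$ steps (Theorem 5.17; see also [4], [5], [6]). With another update it can need more than $n$ steps (Lemma 5.22).

For cycles of length one, all the updates give the same points [7], and skipping $p$ updates costs at most $p$ steps [8], [9]. Updates that reproduce the CG directions are characterized in [10]. To our knowledge, the number of steps of the Interleaved Method has not been determined for updates other than BFGS.

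The answer is as follows. Let $N$ be the number of steps that CG with the fixed metric $H_1$ needs from $x_0$. Put

$$N_1=N,\qquad N_{j+1}=\begin{cases}N_j-m_j&\text{if }\phi_j=1,\\ N_j-1&\text{if }\phi_j\ne1.\end{cases} \tag{1.4}$$

Let $r$ be the first index with $m_r\ge N_r$, and define

$$T=m_1+\dots+m_{r-1}+N_r=N+\sum_{j<r,\ \phi_j\ne1}(m_j-1). \tag{1.5}$$

The method takes at most $T$ steps (Chapter II). For prescribed lengths and parameters it takes exactly $T$ steps from almost every $x_0$ (Chapter IV). Thus an update other than BFGS forfeits all but one step of the preceding cycle. For the worst cycle lengths there are no exceptional starting points (Chapter III). Chapters V and VI show that the delay can affect even the first correct digit of $f$, and they examine the conditioning that this requires.

## CHAPTER II. THE EFFECT OF ONE UPDATE

For later use, $C$ is allowed to be positive semidefinite in this discussion and in Lemmas 2.3, 3.1 and 4.1.

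At the start of a cycle let $\mathcal K$ be the span of $Hg,(HC)Hg,(HC)^2Hg,\dots$. We call $N=\dim\mathcal K$ the *grade*. The operator $HC$ is self-adjoint for the inner product defined by $H^{-1}$. On $\mathcal K$ it has distinct eigenvalues $\lambda_1,\dots,\lambda_N$, which we call *active*. If $v_i\in\mathcal K$ are corresponding eigenvectors with $v_i^TH^{-1}v_i=1$, the *amplitudes* are $\gamma_i=|g^Tv_i|>0$.

The method is invariant under linear changes of variables, so we may take $H=I$. Then $g\in\mathcal K$, and $C$ and all later matrices (1.2) leave both $\mathcal K$ and $\mathcal K^\perp$ invariant. We may therefore discard $\mathcal K^\perp$ and work with the *normal form*

$$H=I,\qquad C=\operatorname{diag}(\lambda_1,\dots,\lambda_N),\qquad g=(\gamma_1,\dots,\gamma_N)^T. \tag{2.1}$$

At least $N-1$ of the $\lambda_i$ are positive. Hence $C$ is positive definite on $\{p(C)g:\deg p\le N-2\}$, and the first $N-1$ steps of the cycle are defined. Denote the gradients by $g^{(0)}=g,g^{(1)},\dots$, the steps by $s^{(k)}$, and let $y^{(k)}=g^{(k)}-g^{(k-1)}$.

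We use the following standard properties [3]. For $k\le N-1$,

$$g^{(k)}=R_k(C)g,\quad \deg R_k=k,\quad R_k(0)=1,\qquad g^{(k)}\perp p(C)g\ \text{ if }\deg p<k. \tag{2.2}$$

The vectors $g^{(0)},\dots,g^{(N-1)}$ form an orthogonal basis in which $C$ is tridiagonal with nonzero off-diagonal entries. The steps $s^{(1)},\dots,s^{(k)}$ are conjugate and have the same span as $g^{(0)},\dots,g^{(k-1)}$. If $C$ is positive definite, an uninterrupted cycle reaches $x^*$ in exactly $N$ steps.

**Lemma 2.3** In the normal form, perform $m<N$ steps and then update. Let $s,y$ be the last pair, $\bar g=g^{(m)}$, and $V=y^\perp$. Then $V$ contains $\bar H\bar g$ and is invariant under $\bar HC$. For $v\in V$,

$$\bar HCv=Cv-(y^TCv)\,h,\qquad h=(1-\phi)\frac{y}{y^Ty}+\phi\frac{s}{s^Ty}. \tag{2.4}$$

The new grade is at most $N-1$, and it is at most $N-m$ if $\phi=1$.

**Proof:** If $s^Tz=0$, then (1.2) gives $\bar Hz=z-(y^Tz)h$. This vector lies in $V$ because $y^Th=1$. Taking $z=\bar g$ and $z=Cv$ proves everything except the last assertion.

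Let $\phi=1$, and let $W\subset V$ be the orthogonal complement of $y^{(1)},\dots,y^{(m)}$. It has dimension $N-m$. For $k<m$ the vector $y^{(k)}$ is orthogonal to $\bar g$ and to $h=s/s^Ty$. Hence $\bar H\bar g\in W$. Also, $y^{(k)}$ is a combination of $s^{(1)},\dots,s^{(k+1)}$, so $Cy^{(k)}\perp W$. By (2.4), $W$ is invariant. ///

The new grade is the number of distinct eigenvalues of $\bar HC$ on $V$ that have an eigenvector $v\in V$ with $\bar g^Tv\ne0$. This will give our lower bounds. The upper bound is a direct refinement of Theorems 5.7 and 5.17 of [2].

**Theorem 2.5** On (1.1), with initial grade $N\ge1$, the Interleaved Method takes at most $T$ steps, and $T\le N(N-1)/2+1$.

**Proof:** By Lemma 2.3, if cycle $j\le r$ is started, its grade is at most $N_j$. So the method stops no later than step $N_r$ of cycle $r$. Furthermore $r\le N$, $N_r\le N-r+1$, and $m_j\le N_j-1\le N-j$ for $j<r$. Therefore
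$$T\le1+\sum_{j=1}^r(N-j)\le 1+N(N-1)/2.\qquad ///$$

## CHAPTER III. THE LONGEST RUN

The proof of Lemma 5.22 in [2] interrupts a cycle one step before its end and shows that the next step misses the solution. We show that such an interruption raises the number of CG steps still needed from one to $N-1$. Forsythe [11] studied the related case of restarts without updates, where a method that does not terminate in its first cycle never terminates.

**Lemma 3.1** If $m=N-1\ge1$ and $\phi\ne1$ in Lemma 2.3, then the new grade is exactly $N-1$.

**Proof:** Suppose that $v\in V$ is an eigenvector of $\bar HC$ with $\bar g^Tv=0$. Since $\bar g=g^{(N-1)}$ and $y=g^{(N-1)}-g^{(N-2)}$, the vector $v$ is orthogonal to both of these gradients. By tridiagonality $C\bar g$ lies in their span, so $\bar g^TCv=0$.

By (2.4) we have $Cv-\xi h=\lambda v$, where $\xi=y^TCv$. Multiplying by $\bar g^T$ gives
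$$0=\xi\,\bar g^Th=\xi(1-\phi)\frac{\bar g^T\bar g}{y^Ty}.$$
Thus $\xi=0$, and $v$ is an eigenvector of $C$. In the basis of gradients its last component is zero. This is impossible for a tridiagonal matrix with nonzero off-diagonal entries.

Hence $\bar g^Tv\ne0$ for every eigenvector in $V$. It follows that the $N-1$ eigenvalues on $V$ are simple and active. ///

**Theorem 3.2** Consider any problem (1.1), and any $x_0$ and $H_1$, with initial grade $N\ge1$. Let $m_j=N-j$ for $j<N$, and let the $\phi_j\ge0$ be any numbers different from 1. Then the Interleaved Method takes exactly
$$\frac{N(N-1)}2+1$$
steps. No choice of lengths and parameters takes more.

**Proof:** By Lemma 3.1 and induction, cycle $j$ starts with grade $N-j+1$. So the first $N-1$ cycles are completed without reaching $x^*$, and one more step is needed. The last assertion is Theorem 2.5. ///

The parameters here may be chosen with full knowledge of $f$. No tuning shortens the run unless some $\phi_j$ equals 1.

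**Example 3.3** Let $H_1=I$, $x_0=0$, $b=(-1,0,0)^T$ and
$$C=\begin{pmatrix}1&-1&0\\-1&2&-1\\0&-1&2\end{pmatrix}.$$
Two CG steps give $x_2=(2,1,0)^T$, and $x^*-x_2=(1,1,1)^T$. After the update the direction is $\left(\phi,\frac{1+\phi}2,\frac{1+\phi}2\right)^T$. BFGS finishes in three steps, and every other member needs four.

## CHAPTER IV. CYCLES OF ARBITRARY LENGTH

After a shorter cycle an amplitude can vanish by cancellation. We will avoid this by using amplitudes of very different sizes, a property that can be followed from cycle to cycle.

All limits below are taken along a sequence of problems of fixed grade. We write $u\sim v$ if $u/v\to1$, and $u\asymp v$ if $|u/v|$ is eventually bounded above and away from zero.

**Lemma 4.1** In (2.1) suppose that $\gamma_{i+1}/\gamma_i\to0$ for $i<N$, and that $\lambda_i\to\ell_i$. Assume the $\ell_i$ are distinct and positive, except that $\ell_N$ may be zero. Perform $m<N$ steps, and update with parameters $\phi\to\phi^0<\infty$. Then $y^Ty/s^Ty\to\ell_m$, and the eigenvalues of $\bar HC$ on $V$ tend to the $\ell_i$ with $i\ne m$. The corresponding amplitudes satisfy

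$$\bar\gamma_i\asymp\gamma_i\quad(i>m),\qquad\qquad \bar\gamma_i\asymp\gamma_{m+1}^2/\gamma_i\quad(i<m,\text{ provided }\phi^0\ne1). \tag{4.2}$$

**Proof:** *Part 1: The gradients.* Fix $k\le m$. By (2.2), the monic multiple $P_k$ of $R_k$ minimizes $\sum_i\gamma_i^2P(\lambda_i)^2$ over monic $P$ of degree $k$. Comparison with $\prod_{i\le k}(\lambda-\lambda_i)$ shows that this minimum is $O(\gamma_{k+1}^2)$. So $P_k(\lambda_i)\to0$ for $i\le k$, and by interpolation
$$R_k(\lambda)\to\prod_{i\le k}(1-\lambda/\ell_i).$$
In particular $g^{(k)}_i\asymp\gamma_i$ for $i>k$.

For $i\le k$, let $L_i$ be the Lagrange polynomial for the nodes $\lambda_1,\dots,\lambda_k$ that equals 1 at $\lambda_i$. Orthogonality to $L_i(C)g$ gives
$$\gamma_ig_i^{(k)}=-\sum_{l>k}\gamma_lg_l^{(k)}L_i(\lambda_l),$$
and the term $l=k+1$ dominates. Put $\omega_k(\lambda)=\prod_{l\le k+1}(\lambda-\ell_l)$. Then $L_i(\lambda_{k+1})\to-\omega_k'(\ell_{k+1})/\omega_k'(\ell_i)$. Consequently there are numbers $c_k\asymp\gamma_{k+1}^2$ such that

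$$g_i^{(k)}\sim\frac{c_k}{\gamma_i\,\omega_k'(\ell_i)},\qquad i\le k+1. \tag{4.3}$$

*Part 2: The last step.* For $i\le m$, (4.3) gives $y_i\sim-g_i^{(m-1)}\asymp\gamma_m^2/\gamma_i$. Define
$$Z=\bar g_m/y_m\asymp\gamma_{m+1}^2/\gamma_m^2.$$
Since $\omega_m'(\ell_i)=(\ell_i-\ell_{m+1})\,\omega_{m-1}'(\ell_i)$, we obtain

$$\bar g_i\sim Zy_i\,\frac{\ell_m-\ell_{m+1}}{\ell_i-\ell_{m+1}},\qquad i\le m. \tag{4.4}$$

We have $s=S(C)g$, where $S(\lambda)=(R_m(\lambda)-R_{m-1}(\lambda))/\lambda$ has bounded coefficients. Thus $s_i$ and $y_i$ are $O(\gamma_i)$ for $i>m$, while $s_i=y_i/\lambda_i$ for $i\le m$. The $m$-th component therefore dominates both $s$ and $y$. It follows that $y^Ty/s^Ty\to\ell_m$, and
$$h_l=\frac{s_l}{s_my_m}\Big[\phi^0+(1-\phi^0)\frac{\ell_l}{\ell_m}+o(1)\Big].$$

The same estimates give $\bar g_ms_m\asymp\gamma_{m+1}^2$, and $\bar g_ls_l=o(\gamma_{m+1}^2)$ for $l\ne m,m+1$. Because $\bar g^Ts=0$, we have $\bar g_{m+1}s_{m+1}\sim-\bar g_ms_m$. Hence

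$$\frac{\bar g_lh_l}{Z}\to\begin{cases}1&l=m,\\ -\phi^0-(1-\phi^0)\ell_{m+1}/\ell_m&l=m+1,\\ 0&\text{otherwise.}\end{cases} \tag{4.5}$$

*Part 3: The new eigenvectors.* Let $e_i$ denote the coordinate vectors. By Part 2,
$$V\to e_m^\perp,\qquad hy^T\to e_me_m^T,\qquad \bar H\to I+(\ell_m^{-1}-1)e_me_m^T.$$
Use the components other than the $m$-th as coordinates on $V$. Then the operator (2.4) tends to $\operatorname{diag}(\ell_i)_{i\ne m}$. For each $i\ne m$ it therefore has a simple eigenvalue $\lambda\to\ell_i$, with an eigenvector $v\to e_i$ normalized by $v_i=1$. As $v^T\bar H^{-1}v\to1$, it remains to estimate $\bar g^Tv$.

With $\xi=y^TCv$, equation (2.4) gives $v_l=\xi h_l/(\lambda_l-\lambda)$ for $l\ne i$. Substitution in $y^Tv=0$ yields $\xi=(\ell_i-\ell_m+o(1))\,y_i$. Therefore

$$\bar g^Tv=\bar g_i+(\ell_i-\ell_m+o(1))\,y_i\sum_{l\ne i}\frac{\bar g_lh_l}{\lambda_l-\lambda}. \tag{4.6}$$

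If $i>m$, the first term is $\asymp\gamma_i$ and the second is $O(Z\gamma_i)=o(\gamma_i)$.

If $i<m$, then (4.4) and (4.5) give
$$\frac{\bar g^Tv}{Zy_i}\to\frac{\ell_m-\ell_{m+1}}{\ell_i-\ell_{m+1}}-1+\frac{\ell_i-\ell_m}{\ell_i-\ell_{m+1}}\Big[\phi^0+(1-\phi^0)\frac{\ell_{m+1}}{\ell_m}\Big].$$
This limit equals
$$(1-\phi^0)\,\frac{(\ell_i-\ell_m)(\ell_{m+1}-\ell_m)}{\ell_m(\ell_i-\ell_{m+1})},$$
which vanishes only for $\phi^0=1$. Since $Zy_i\asymp\gamma_{m+1}^2/\gamma_i$, (4.2) follows. ///

Suppose that $\gamma_i\asymp t^{a_i}$ as $t\to0^+$, with $a_1<\dots<a_N$. An update with $\phi^0\ne1$ deletes $a_m$ and reflects $a_1,\dots,a_{m-1}$ about $a_{m+1}$. A BFGS update deletes all of $a_1,\dots,a_m$.

**Theorem 4.7** Let $C$ and $H_1$ be positive definite, and let $H_1C$ have $N$ distinct eigenvalues. Let $\Phi\subset[0,\infty)$ be compact, with $1\notin\Phi$. There is a nonempty open set of starting points of grade $N$ from which the Interleaved Method takes exactly $T$ steps, for every choice of the $m_j$ and every choice of $\phi_j\in\Phi\cup\{1\}$.

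**Proof:** Choose $a_1,\dots,a_N>0$ linearly independent over the rationals. For $0<t<1$, let $U_t$ be the open set of starting points whose amplitudes satisfy $t^{a_i}<\gamma_i<2t^{a_i}$. We claim that $U_t$ has the required property for all small $t$.

Otherwise there is a sequence $t\to0$ with a counterexample starting in each $U_t$. Only the first $N$ cycles matter, and lengths above $N$ may be replaced by $N$. After passing to a subsequence, the lengths are fixed, and each $\phi_j$ either is always 1 or converges to a point of $\Phi$.

We show by induction that, for small $t$, cycle $j\le r$ starts with the following properties:

(i) its grade is $N_j$;

(ii) its active eigenvalues tend to distinct eigenvalues of $H_1C$;

(iii) its amplitudes are $\asymp$ powers of $t$ whose exponents are rationally independent.

This holds for $j=1$. Given it for some $j<r$, order the exponents increasingly and apply Lemma 4.1 with $m=m_j<N_j$.

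If $\phi_j\ne1$, we obtain $N_j-1$ nonzero amplitudes. Their exponents are $2a_{m+1}-a_i$ for $i<m$ and $a_i$ for $i>m$, and these are again rationally independent. If $\phi_j=1$, we obtain the $N_j-m$ amplitudes with $i>m$, and Lemma 2.3 excludes any others. This completes the induction.

Thus cycle $r$ is reached and takes exactly $N_r$ steps, a contradiction. ///

Since one open set serves all choices, the theorem also covers rules that select the lengths and parameters during the run.

**Corollary 4.8** Let $C$, $H_1$ and $N$ be as in Theorem 4.7, and prescribe the lengths $m_j$ and the parameters $\phi_j\ge0$. Then the method takes exactly $T$ steps for every $x_0$ outside a proper algebraic subset of $\mathbb R^n$.

**Proof:** The steplengths $-g^Td/d^TCd$ and the formulas (1.2), (1.3) are rational. On the open set of Theorem 4.7, the denominators met in the first $T-1$ steps are nonzero, and so is $\|g(x_{T-1})\|^2$. These are therefore nonzero rational functions of $x_0$. Outside a proper algebraic set they are all defined and nonzero. Now apply Theorem 2.5. ///

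For example, if a fixed formula other than BFGS is applied every $m\le N$ steps, the count is $m(N-m+1)$.

By (1.5), termination within $N$ steps from every starting point holds precisely when each update other than BFGS before cycle $r$ follows a cycle of length one.

The corollary also limits the local rate. The vector $x_k-x^*$ is homogeneous of degree one in $x_0-x^*$. So for $k<T$ there can be no estimate $\|x_k-x^*\|\le c\|x_0-x^*\|^2$ near $x^*$, even on a quadratic.

## CHAPTER V. STAGNATION

Failure to terminate would matter little if the remaining error were always negligible. We now show that $T$ is also the worst-case number of steps needed to reduce $E$ by any fixed fraction.

**Theorem 5.1** Prescribe $n$, the lengths $m_j$, the parameters $\phi_j\ge0$, and $0<\delta<1$. Compute $T$ from (1.5) with $N=n$. There is a strictly convex quadratic in $n$ variables for which the Interleaved Method, started with $x_0=0$ and $H_1=I$, gives
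$$E(x_{T-1})\ge(1-\delta)E(x_0)>0,\qquad x_T=x^*.$$

**Proof:** *Part 1: Singular problems.* Consider normal forms (2.1) with $\lambda_N=0$. Call such a problem *good* if no denominator vanishes during its first $T-1$ steps, where $T$ is computed from its grade $N$.

The denominators are rational functions of $\lambda_1,\dots,\lambda_{N-1},\gamma_1,\dots,\gamma_N$. So if one problem is good, there is a nonzero polynomial $\Pi$ in these variables such that every problem with $\Pi\ne0$ is good.

We prove by induction on $r$ that good problems exist for every grade and all prescribed lengths and parameters. If $r=1$, then $T-1=N-1$ and every problem is good, by Chapter II.

Let $r>1$, and let $\Pi$ be such a polynomial for grade $N_2$ and the cycles $2,\dots,r$. Take
$$\lambda_i=\ell_i,\qquad \ell_N=0,\qquad \gamma_i=t^{a_i},$$
with $a_1<\dots<a_N$ rationally independent. Apply Lemmas 4.1 and 2.3 to the first cycle. For small $t$ the new grade is $N_2$. The new eigenvalues tend to $N_2$ of the $\ell_i$, whose indices depend only on $m_1$ and $\phi_1$. The one tending to $\ell_N$ is exactly zero, since $e_N\in V$ and $Ce_N=0$. The new amplitudes are $\asymp t^{\bar a_i}$, with the $\bar a_i$ rationally independent.

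Write $\Pi=\sum_\alpha\Pi_\alpha(\lambda)\gamma^\alpha$, omitting zero coefficients. Choose the distinct positive numbers $\ell_1,\dots,\ell_{N-1}$ so that no $\Pi_\alpha$ vanishes at the limit of the new eigenvalues. Evaluated at the new data, the term with index $\alpha$ is $\asymp t^{\alpha\cdot\bar a}$. These exponents are all different, so one term dominates and $\Pi\ne0$ for small $t$. The original problem is therefore good.

*Part 2: Perturbation.* Take a good problem $(I,C,g)$ of grade $n$, and set
$$f(x)=\tfrac12x^T(C+\epsilon I)x+g^Tx .$$
The first $T-1$ iterates are continuous in $\epsilon$ at 0. Hence $f(x_0)-f(x_{T-1})$ stays bounded as $\epsilon\to0^+$, whereas
$$E(x_0)\ge\gamma_n^2/(2\epsilon)\to\infty .$$
This gives the inequality for small $\epsilon$. Theorem 2.5 gives $x_T=x^*$. ///

For the lengths $m_j=n-j$, Lemma 3.1 shows that every singular problem of grade $n$ is good for all parameters other than 1. By compactness, a single $\epsilon$ then serves all parameter choices in a set $\Phi$ as in Theorem 4.7.

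## CHAPTER VI. THE CONDITION NUMBER

Let $\kappa=\lambda_{\max}/\lambda_{\min}$ be the ratio of the extreme eigenvalues of $H_1C$. Theorem 5.1 does not say how $\kappa$ depends on $n$. We examine this for the longest run, with $0\le\phi_j\le1$.

Formula (1.2) can be written $\bar H=(1-\phi)\bar H_{\rm DFP}+\phi\bar H_{\rm BFGS}$. With $P=I-sy^T/s^Ty$ we have the standard identities

$$\bar H_{\rm BFGS}=PHP^T+\frac{ss^T}{s^Ty},\qquad \bar H_{\rm DFP}^{-1}=P^TH^{-1}P+\frac{yy^T}{s^Ty}. \tag{6.1}$$

### A. The DFP Update

Poor behavior of DFP is known for unit steps on quadratics [12], and for inexact searches on nonquadratic functions [13]. In the following example the function is quadratic and every search is exact. It is a variant of the tridiagonal quadratic used in lower bounds for gradient methods [14]. Here the method is made to traverse the chain of variables repeatedly, in alternating directions.

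**Theorem 6.2** Let $n\ge2$, $0<\delta<1$, $\epsilon=2\delta/n^3$, and
$$f(z)=\tfrac12\sum_{i=1}^{n-1}(z_i-z_{i+1})^2+\tfrac\epsilon2\sum_{i=1}^nz_i^2-z_1 .$$
Start at $x_0=0$ with $H_1=I$, and use DFP updates and $m_j=n-j$ for $j<n$. Then $\kappa\le1+2n^3/\delta$, and
$$E(x_K)\ge(1-\delta)E(x_0)\qquad\text{for }K=n(n-1)/2.$$

**Proof:** The eigenvalues of $C$ lie in $[\epsilon,4+\epsilon]$, which gives the bound on $\kappa$. Minimizing along $(1,\dots,1)^T$ shows that
$$E(x_0)\ge\frac1{2n\epsilon}=\frac{n^2}{4\delta}.$$
It is therefore enough to show that each of the first $K$ steps lowers $f$ by at most $1/2$.

The initial grade is $n$. By Lemma 3.1, each update replaces $\mathcal K$ by $\mathcal K\cap y^\perp$. We claim that at the start of each cycle there are coordinates $z_1,\dots,z_N$ on $\mathcal K$ in which

(a) the quadratic form of $H^{-1}$ is diagonal;

(b) the quadratic form of $C$ is $\sum_{i<N}(z_i-z_{i+1})^2+\sum_i\rho_iz_i^2$, with all $\rho_i>0$;

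(c) the gradient is the linear form $-\sigma_0z_1$, with $0<\sigma_0\le1$.

This is true at $x_0$. Suppose it holds for some $N\ge2$. Then the $k$-th Krylov space is spanned by the first $k$ coordinate vectors, and step $k$ reaches the minimizer over those coordinates. The pivots of Gaussian elimination are
$$\pi_1=1+\rho_1,\qquad \pi_k=2+\rho_k-1/\pi_{k-1}\quad(2\le k\le N-1),$$
and all of them exceed 1.

Put $\sigma_k=\sigma_{k-1}/\pi_k$. Elimination shows that step $k$ lowers $f$ by $\sigma_{k-1}^2/(2\pi_k)\le1/2$ and leaves the gradient $-\sigma_kz_{k+1}$.

After step $N-1$, the condition $y^Tz=0$ reads $z_N=\pi_{N-1}z_{N-1}$. On this subspace the forms of $\bar H^{-1}$ and $H^{-1}$ agree, by (6.1). Substituting for $z_N$ preserves (a). It also preserves (b), because the terms containing $z_N$ become a positive multiple of $z_{N-1}^2$. The gradient becomes $-\sigma_{N-2}z_{N-1}$. Numbering the remaining coordinates in reverse order restores (c). ///

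With BFGS and the same cycle lengths, this problem is solved exactly in $n$ steps. The next theorem shows that the conditioning of the example is nearly the best possible.

**Theorem 6.3** Let all $\phi_j\in[0,1]$, and let the lengths be arbitrary. If $E(x_K)\ge(1-\delta)E(x_0)>0$ for some $K\ge1$ and $0<\delta<1$, then
$$\kappa\ge1+\frac{4(1-\delta)K^2}{\delta n}.$$
For $K=n(n-1)/2$ this is $\kappa\ge1+(1-\delta)\,n(n-1)^2/\delta$.

**Proof:** Choose coordinates on $\mathcal K$ in which $C=I$. Then $y=s$, and $P$ is the orthogonal projector onto $V$. By (6.1), the restriction of $\bar H_{\rm BFGS}$ to $V$ is the compression of $H$. That of $\bar H_{\rm DFP}$ is the inverse of the compression of $H^{-1}$. Both have their eigenvalues between the extreme eigenvalues of $H$, and so does any convex combination. Thus all active eigenvalues remain in $[\lambda_{\min},\lambda_{\max}]$.

By the classical Chebyshev estimate, $m$ steps of a cycle divide $E$ by at least
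$$\tau_m\Big(1+\frac2{\kappa-1}\Big)^2\ge1+\frac{4m^2}{\kappa-1}.$$
Here $\tau_m$ is the Chebyshev polynomial, and we used $\tau_m(1+u)\ge1+m^2u$ for $u\ge0$.

The $K$ steps belong to at most $n$ cycles, the last possibly incomplete. The squares of their lengths therefore sum to at least $K^2/n$, and
$$\frac1{1-\delta}\ge\frac{E(x_0)}{E(x_K)}\ge1+\frac{4K^2}{n(\kappa-1)}.\qquad ///$$

### B. Updates Between DFP and BFGS

By Theorem 3.2, these updates take exactly as many steps as DFP on the longest run. However, they can stagnate throughout that run only on far worse conditioned problems.

**Theorem 6.4** Let $n\ge2$, $m_j=n-j$ for $j<n$, and $0<\phi_*\le\phi_j\le1$. If $E(x_K)\ge\frac12E(x_0)>0$ for $K=n(n-1)/2$, then
$$\kappa\ge\tfrac12\,(1-\phi_*/5)^{-\lfloor(n-2)/2\rfloor}.$$

**Proof:** Take coordinates with $C=I$ and $x^*=0$, so that a point equals its gradient. None of the first $n-1$ cycles terminates. By Lemma 2.3, cycle $j$ therefore has grade exactly $m_j+1$. Let $u_j$ be its final point, and put
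$$Q_j=u_j^TH_j^{-1}u_j,\qquad p_j=\frac{\|u_j\|^4}{Q_j\;u_j^TH_ju_j}\in(0,1].$$

Consider the update after cycle $j$. Since $s^Tu_j=0$, (1.2) and (6.1) give
$$u_j^T\bar H_{\rm DFP}^{-1}u_j=Q_j,\qquad u_j^TH_{j+1}u_j\le u_j^T\bar H_{\rm BFGS}u_j=u_j^TH_ju_j.$$
A BFGS update would leave grade one, by Lemma 2.3. So $u_j$ is an eigenvector of $\bar H_{\rm BFGS}$, and hence $u_j^T\bar H_{\rm BFGS}^{-1}u_j=p_jQ_j$.

The function $H\mapsto u^TH^{-1}u$ is convex on positive definite matrices. Also, a cycle with metric $H$ does not increase the $H^{-1}$-norm of the error [3, Theorem 6:3]. Therefore, for $j\le n-2$,

$$Q_{j+1}\le u_j^TH_{j+1}^{-1}u_j\le\big(1-\phi_j(1-p_j)\big)Q_j\le Q_j. \tag{6.5}$$

Next, (2.2) gives $u_j^TH_{j+1}u_{j+1}=0$ and $u_j^Tu_{j+1}=\|u_{j+1}\|^2$. Apply Bessel's inequality to $H_{j+1}^{-1}u_{j+1}$, in the inner product defined by $H_{j+1}$:
$$Q_{j+1}\ge\frac{\|u_{j+1}\|^4}{u_j^TH_{j+1}u_j}+\frac{\|u_{j+1}\|^4}{u_{j+1}^TH_{j+1}u_{j+1}}\ge\frac{\|u_{j+1}\|^4}{\|u_j\|^4}\,p_jQ_j+p_{j+1}Q_{j+1}.$$
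By hypothesis $\|u_{j+1}\|^2\ge\frac12\|u_j\|^2$. Since $Q_j\ge Q_{j+1}$, we get $p_j/4+p_{j+1}\le1$. Thus at least one of $p_j,p_{j+1}$ is at most $4/5$, and (6.5) yields
$$Q_{j+2}\le(1-\phi_*/5)\,Q_j,\qquad j\le n-3.$$

The active eigenvalues remain in $[\lambda_{\min},\lambda_{\max}]$, as shown in the proof of Theorem 6.3. Hence
$$\frac{\|x_0\|^2}{2\lambda_{\max}}\le Q_{n-1}\le(1-\phi_*/5)^{\lfloor(n-2)/2\rfloor}\,\frac{\|x_0\|^2}{\lambda_{\min}}.\qquad ///$$

Theorem 6.4 concerns only the lengths $m_j=n-j$. We do not know whether, for a fixed $0<\phi<1$, other lengths allow stagnation for order $n^2$ steps with $\kappa$ polynomial in $n$.
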